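# The Worst-Case Value of a Domain Theory in Explanation-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation-based learner has two advantages over an empirical one: it can inspect a domain theory, and it may return any correct solution instead of the teacher's. We determine what these advantages are worth in PAC Problem Solving, for worst-case theories and for algorithms with polynomial advice.

Our general result assumes a consequence of the non-uniform Exponential Time Hypothesis. Allow each problem to carry any side constraint that the teacher's solution meets. Then a bias supports learning if and only if the teacher's own solution can be predicted, without those constraints, up to a list of polynomial length. The conversion preserves the number of examples.

For two standard biases we obtain equivalences with no hardness assumption. Control rules from an efficiently evaluable concept class are learnable exactly when that class is PAC learnable. Macro tables, with redundant macros allowed, are learnable exactly when acyclic automata are. Hence the macro table bias as originally defined is not learnable unless polynomial-size circuits invert RSA, even in totally decomposable domains where every state is solvable.

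## 1 Introduction

Explanation-Based Learning (EBL) rests on the idea that knowing why a solution works makes it easier to learn from [Mitchell *et al.*, 1986]. Probably Approximately Correct (PAC) Problem Solving [Tadepalli, 1991] makes this idea testable. The learner receives a domain theory and random problems solved by a teacher. It must produce a fast solver for most new problems.

Tadepalli observes that this framework differs from PAC learning of functions, because the solver need not agree with the teacher. Yet his two algorithms use the theory only by executing it, and neither computes preconditions. Later analyses also give sufficient conditions based on imitation [Tadepalli and Natarajan, 1996, Khardon, 1999]. This leaves a basic question open. Is there a bias under which the teacher cannot be predicted, but for which analyzing the theory always yields a solver?

The difficulty is that the learner sees the theory's code. A goal test that compares its input with the teacher's answer may reveal the teacher's program, and programs cannot in general be obfuscated [Barak *et al.*, 2001]. We instead build goal tests from worst-case hard instances of satisfiability. The following results hold for algorithms with polynomial advice.

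1. **A characterization.** Assume Hypothesis E of Section 2, which follows from the non-uniform Exponential Time Hypothesis. A task is learnable under all side constraints that the teacher meets if and only if the teacher is predictable up to a polynomial list (Theorem 6). The predictor needs no extra examples. Theorem 8 gives a version without side constraints, for distribution-free learners whose sample size is independent of the size of the theory.
2. **Control rules.** With no hardness assumption, PAC learnability of an efficiently evaluable rule class is necessary as well as sufficient for learning in all domains (Theorem 10).
3. **Macro tables.** With no hardness assumption, learning under the original macro table bias is equivalent to learning acyclic automata (Theorem 11). That bias permits redundant macros, and for these Theorem 5 of [Tadepalli, 1991] fails. The journal version [Tadepalli and Natarajan, 1996] excludes them. We show that no algorithm can handle them in general, unless polynomial-size circuits invert RSA.

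These results concern guarantees over all theories in a class. A particular theory can still be very useful.

Section 2 gives the definitions, and Section 3 constructs the goal tests. Section 4 proves the characterization. Sections 5 and 6 treat control rules and macro tables. Section 7 discusses related work, and Section 8 concludes.

## 2 Problem Solving and List Prediction

A *domain* $D$ has states, operators and a goal test. Its *theory* gives the operators and the goal test as Boolean circuits. A *problem* is a state, which may include a description of its own goal. A *solution* is an operator sequence leading to a goal state.

An *instance* of size $n$ is a triple $\langle D,f,P\rangle$. Here $P$ is a problem distribution, and the *teacher* $f$ maps every problem in its support to a solution. The theory, the states and the teacher's solutions are each encoded in $n$ bits, with padding. A *task* $\mathcal T$ is any set of instances. A meta-domain, a hypothesis space and a family of distributions together determine a task.

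**Definition 1** *Consider a randomized algorithm that receives $n$, $\epsilon\le 1/2$, the theory of $D$ and independent examples $\langle s,f(s)\rangle$ with $s\sim P$. It outputs a circuit $h$ in time polynomial in $n$ and $1/\epsilon$.*

- *It is a* learner *for $\mathcal T$ if, on every instance in $\mathcal T$, $h(s)$ solves a fresh problem $s$ with probability at least $1-\epsilon$.*
- *It is a* list predictor *for $\mathcal T$ if, on every instance in $\mathcal T$, $h(s)$ is a list containing $f(s)$ with probability at least $1-\epsilon$.*

The probability is over the examples, the coins and $s$. The usual form with confidence $\delta$ follows by using error $\epsilon\delta$ and Markov's inequality.

**Convention.** All algorithms, including ordinary PAC learners, may take *advice*. This is a string of polynomial length that depends only on the size parameters and $\epsilon$. Our impossibility results therefore cover uniform algorithms too. Algorithms are clocked, so their time bounds hold on all inputs. Circuit size counts inputs and outputs as well as gates.

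**Definition 2** *A* refinement *of an instance $\langle D,f,P\rangle$ of size $n$ attaches a* side constraint *to each problem. This is a circuit $\tau$ with $n$ inputs, described in at most $t$ bits.*

- *A solution of $\langle s,\tau\rangle$ is a solution of $s$ that has an $n$-bit code accepted by $\tau$.*
- *The distribution is any distribution on pairs $\langle s,\tau\rangle$ with $s\sim P$ and $\tau(f(s))=1$.*
- *The teacher still answers $f(s)$.*

*$\mathcal T^+$ is the set of all refinements, for all $t$, of instances in $\mathcal T$.*

A refinement is an ordinary instance of size polynomial in $n+t$. Its states record $\tau$ and the moves made so far, and a sequence that grows too long leads to a dead state. Its theory includes $n$ and the theory of $D$.

Some biases are closed under refinement. One is the sparse solution space bias, which says that the teacher uses few distinct solutions.

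Section 4 uses the following worst-case assumption.

**Hypothesis E** *For every $d$ there is a $K$ such that, for all large $q$, no circuit of size $q^d$ finds a satisfying assignment for every satisfiable circuit that has $\lceil K\log q\rceil$ inputs and a $q$-bit description.*

Suppose that 3-SAT on $b$ variables needs circuits of size $2^{\gamma b}$, for some $\gamma>0$ and all large $b$. This is a non-uniform form of the Exponential Time Hypothesis [Impagliazzo and Paturi, 2001]. It implies Hypothesis E with $K=(d+2)/\gamma$.

## 3 Locks

We now construct a test that accepts a given string $y$. If a small circuit can often pass the test, then we can use that circuit to produce a short list containing $y$.

Let $\Phi$ be a set of predicates on $\{0,1\}^b$ with $q$-bit descriptions. Consider a list $\mu$ of pairs $(\varphi,w)$ with $\varphi\in\Phi$ and $\varphi(w)=1$. Call it *$(S,\eta)$-hard* if every circuit of size at most $S$, given $\varphi$ from a uniformly chosen pair, finds a satisfying assignment with probability at most $\eta$.

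**Lemma 3** *Suppose a circuit of size $S$ computes $\varphi(u)$ from $\varphi\in\Phi$ and $u$, and let $0<\eta<1$. Then at least one of the following holds.*

*(a) A circuit of size $O(qS/\eta)$ finds a satisfying assignment for every satisfiable $\varphi\in\Phi$.*

*(b) There is an $(S,\eta)$-hard list of length $O(\eta^{-2}S\log S)$.*

**Proof:** Suppose that for every nonempty set of satisfiable predicates, some circuit of size at most $S$ solves a fraction at least $\eta/2$ of the set. Start with all satisfiable predicates, and repeatedly remove those solved by such a circuit. After $\lceil 2q/\eta\rceil$ rounds, at most $2^qe^{-q}<1$ remain. Running all the chosen circuits and selecting a correct output gives (a).

Otherwise there is a set on which every such circuit has success rate below $\eta/2$. Sample $k$ predicates from it independently, and attach a satisfying assignment to each. By Hoeffding's inequality, a fixed circuit solves more than $\eta k$ of them with probability at most $e^{-k\eta^2/2}$. There are $2^{O(S\log S)}$ circuits, so a union bound gives (b). •

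Vector arithmetic below is over $\mathbb F_2$.

**Definition 4** *A* lock *is a triple $\lambda=(\varphi,R,z)$, where $\varphi\in\Phi$, $R$ is a $b\times n$ matrix and $z\in\{0,1\}^b$. A string $u$* opens *it if $\varphi(Ru+z)=1$. A* random lock for $y$ *is made by drawing $(\varphi,w)$ from $\mu$, drawing $R$ uniformly, and setting $z=Ry+w$.*

The string $y$ opens every lock made for it.

We use the Goldreich–Levin theorem in the following form [Goldreich and Levin, 1989, Kushilevitz and Mansour, 1993]. Given $\theta>0$ and query access to $g:\{0,1\}^n\to[-1,1]$, one can output $O(\theta^{-2})$ strings in time polynomial in $n$ and $1/\theta$. With probability at least $1/2$, they include every $y$ such that

$$\hat g(y):=\mathbb E_r\big[g(r)(-1)^{r\cdot y}\big]\ge\theta .$$

**Lemma 5** *Let $B$ be a circuit mapping locks to $n$-bit strings. Let $\mu$ be $(S,1/4)$-hard, where $S\ge c_0(|B|+nb)$ for a suitable absolute constant $c_0$. Assume that the predicates can be evaluated in polynomial time.*

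*The decoder in Table 1 outputs $O(2^bb^3\log(1/\epsilon))$ strings in time $2^b(S+|\mu|)^{O(1)}\log(1/\epsilon)$. If $B$ opens a random lock for $y$ with probability at least $1/2$, then the output contains $y$ with probability at least $1-\epsilon$.*

Let $\alpha(R,v)$ be the fraction of pairs $(\varphi,w)$ in $\mu$ for which $B$ opens the lock $(\varphi,R,v+w)$. It can be computed exactly from $B$ and $\mu$.

> Repeat $\lceil 8b\ln(1/\epsilon)\rceil$ times:
>
> 1. Draw $R$ and $v\in\{0,1\}^b$ uniformly. Let $R[i,r]$ denote $R$ with row $i$ replaced by $r$.
> 2. For each $i\le b$ and each $\pi\in\{0,1\}^{i-1}$, define
> $$g_{i,\pi}(r)=\alpha\big(R[i,r],\ \pi\,0\,v_{i+1}\cdots v_b\big)-\alpha\big(R[i,r],\ \pi\,1\,v_{i+1}\cdots v_b\big).$$
> 3. Run Goldreich–Levin on each $g_{i,\pi}$ with $\theta=1/(4b)$, and output the strings found.

Table 1: The decoder.

**Proof:** There are fewer than $2^b$ pairs $(i,\pi)$, which gives the bounds on time and list length.

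Let $p_i$ be the mean of $\alpha(R,v)$ when $R$ is uniform, the first $i$ bits of $v$ agree with $Ry$, and the other bits are uniform. By assumption, $p_b\ge1/2$.

In the experiment defining $p_0$, the vector $z=v+w$ is uniform and independent of $(\varphi,w,R)$. Fix $R$ and $z$. The map

$$\varphi\mapsto R\,B(\varphi,R,z)+z$$

has a circuit of size at most $S$. Its output satisfies $\varphi$ exactly when $B$ opens the lock. Hence $p_0\le1/4$, and $p_i-p_{i-1}\ge1/(4b)$ for some $i$.

Consider this $i$ in one round, and let $\pi$ be the first $i-1$ bits of $Ry$. Then $g_{i,\pi}(r)(-1)^{r\cdot y}$ is the value of $\alpha$ with the correct $i$th bit $r\cdot y$, minus its value with the wrong bit. Averaging over the round's choices gives

$$\mathbb E\,\hat g_{i,\pi}(y)=2(p_i-p_{i-1})\ge\frac1{2b}.$$

The coefficient is at most 1, so it reaches $1/(4b)$ with probability at least $1/(4b)$. Each round therefore outputs $y$ with probability at least $1/(8b)$, and the rounds are independent. •

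## 4 Eliminating the Theory

We choose $b$ after seeing the learner's time bound. The locks are then too hard for its solver, although $2^b$ is still polynomial.

**Theorem 6** *Assume Hypothesis E. For every task $\mathcal T$, the task $\mathcal T^+$ has a learner if and only if $\mathcal T$ has a list predictor, both with advice.*

*To achieve error $\epsilon$, the predictor runs the learner once, with error $\epsilon/4$, on a refinement of size polynomial in $n/\epsilon$. It draws only as many examples as that run requests.*

**Proof:** Given a list predictor, remove the constraints from the examples and train it. On a new problem $\langle s,\tau\rangle$, execute each sequence in the list for $s$ and return one that works. This succeeds whenever the list contains $f(s)$.

Conversely, let $A$ be a learner for $\mathcal T^+$, and put $q=\lceil n/\epsilon\rceil$. If $q$ is bounded by a constant, the predictor can list all $n$-bit strings. So assume that $q$ is large.

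*Parameters.* For $b\le q$, let $\Phi$ consist of the circuits with $b$ inputs and $q$-bit descriptions. A lock $\lambda$ defines the side constraint $\tau_\lambda(u)=[u\text{ opens }\lambda]$. Pad its description to a fixed length polynomial in $q$.

Let $h$ be an output of $A$, run with error $\epsilon/4$ on a refinement of this size. Define $B_s(\lambda)$ to be the $n$-bit code of $h(s,\tau_\lambda)$, or zero if there is no such code.

The size of $B_s$ is bounded by one polynomial in $q$, for all $b\le q$. So there is a constant $d$, depending only on $A$, for which $S=q^d$ meets the size conditions of Lemmas 3 and 5. Apply Hypothesis E with exponent $d+2$, and take $b=\lceil K\log q\rceil$. This excludes case (a) of Lemma 3 for $\eta=1/4$. Hence there is an $(S,1/4)$-hard list $\mu$ of polynomial length. Add it to the advice.

*The predictor.* To each example $\langle s,f(s)\rangle$, attach an independent random lock for $f(s)$. The result is exactly a sample from a refinement of the instance. Run $A$ on it to obtain $h$. Given a new problem $s$, run the decoder on $B_s$ with error $\epsilon/2$. Its coins can be fixed during training. Since $2^b=q^{O(1)}$, all of this takes polynomial time.

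*Error.* Let $e(h,s)$ be the probability that $B_s$ fails to open a random lock for $f(s)$. Every solution of $\langle s,\tau_\lambda\rangle$ opens $\lambda$, so $\mathbb E\,e(h,s)\le\epsilon/4$. By Markov's inequality, $e(h,s)>1/2$ with probability at most $\epsilon/2$. In the remaining case, Lemma 5 shows that the list misses $f(s)$ with probability at most $\epsilon/2$. •

In particular, under Hypothesis E, a task closed under refinement is learnable exactly when it is list predictable. Any analysis of the side constraints can be replaced by evaluating them on polynomially many candidates. In this sense they supply only $O(\log(n/\epsilon))$ bits per problem.

Lower bounds on the sample size of list prediction now transfer to learners that know the theory. The next corollary shows that Macro Caching, which stores and retries the teacher's solutions, is optimal up to a constant factor.

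**Corollary 7** *Assume Hypothesis E. Fix $Q\ge2$ and $\epsilon\le1/16$. Consider all instances whose teacher uses at most $Q$ distinct solutions. Macro Caching achieves error $\epsilon$ with $\lceil Q/\epsilon\rceil$ examples. Every learner needs more than $(Q-1)/(32\epsilon)$ examples in the worst case.*

**Proof:** Among $m+1$ examples, at most $Q$ have a solution that occurs only once. By symmetry, the error after caching $m$ examples is at most $Q/(m+1)$.

The task is closed under refinement. So a learner using $m\le(Q-1)/(32\epsilon)$ examples gives a list predictor with $m$ examples and error $4\epsilon$. Take a domain in which every sequence of $k$ binary moves is a solution. Use $Q$ problems, of which $Q-1$ have probability $16\epsilon/(Q-1)$ each. Give them independent uniform solutions.

The test problem is unseen with probability at least $8\epsilon$. In that event the list contains the teacher's solution with probability at most $k^{O(1)}2^{-k}$. For large $k$ the error exceeds $4\epsilon$, a contradiction. •

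Theorem 6 puts the locks in the problems. We can also put them in the theory and leave the problems unchanged.

Let $F=\bigcup_n F_n$ be any class of functions $\{0,1\}^n\to\{0,1\}^n$. A circuit $V(x,u)$ defines a domain $D_V$ whose problems are the strings $x$. Its two operators append a bit to an initially empty string $u$. The goal is $|u|=n$ and $V(x,u)=1$. Let $\mathcal T_F$ contain every instance $\langle D_V,f,P\rangle$ in which $f\in F_n$, $V(x,f(x))=1$ for all $x$, and $P$ is arbitrary.

**Theorem 8** *Assume Hypothesis E. For algorithms with advice, the following are equivalent.*

*(a) $\mathcal T_F$ has a learner whose number of examples is polynomial in $n$ and $1/\epsilon$ alone. Its time may also be polynomial in $|V|$.*

*(b) $F$ is list predictable in polynomial time under all distributions, from examples and with no theory.*

**Proof:** Testing the candidates shows that (b) implies (a).

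For the converse, let $m\ge1$ bound the number of examples that the learner $A$ uses at error $\epsilon/8$. Put $M=\lceil 8m/\epsilon\rceil$. The predictor draws $M-1$ examples. It inserts the new problem $x$ at a uniform position $k$ among them, obtaining $x_1,\dots,x_M$. For each $j\ne k$ it makes a random lock $\lambda_j$ for $f(x_j)$. It then draws $m$ independent uniform indices, and gives up if one equals $k$.

Otherwise it fixes the coins of $A$ and forms the following circuit $B$. On input $\lambda_k$, the circuit builds the theory

$$V(x',u)=\bigwedge_{j=1}^M\big[x'\ne x_j\ \text{ or }\ u\text{ opens }\lambda_j\big].$$

It runs $A$ on $D_V$ with the examples at the drawn indices, and returns the resulting solver's answer on $x$.

The predictor decodes $B$ with error $\epsilon/2$. Since $M$ does not depend on $|V|$, the size of $B$ is bounded by one polynomial in $q=\lceil n/\epsilon\rceil$ for all $b\le q$. So $b$ and $\mu$ can be chosen as in Theorem 6.

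For the analysis, let $\lambda_k$ be a random lock for $f(x)$, and give $A$ its examples even when $k$ is drawn. The pairs $(x_j,\lambda_j)$ are then independent and identically distributed, and $k$ is independent of them. Conditioned on these pairs, $A$ faces an instance of $\mathcal T_F$ whose distribution is uniform on the multiset $x_1,\dots,x_M$. The problem $x_k$ is a fresh draw from it. So $A$ fails to open $\lambda_k$ with probability at most $\epsilon/8$.

The predictor gives up with probability at most $m/M\le\epsilon/8$. By Markov's inequality, the probability that it continues with a circuit $B$ of success rate below $1/2$ is at most $\epsilon/4$. The decoder adds at most $\epsilon/2$ to the error. •

**Some hardness assumption is necessary.** Suppose that satisfying assignments of circuits with $b$ inputs and size $s$ can be found in time $2^{o(b)}s^{O(1)}$. Then this time is polynomial in $n$ and $s$ for some $b=\ell(n)\le n$ with $\ell(n)/\log n\to\infty$. Consider arbitrary teachers that answer $n$-bit problems with $\ell(n)$ binary moves, in the domain where all such sequences are solutions. Every refinement can be solved without examples. But a random teacher defeats every polynomial list under the uniform distribution.

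**Removing the advice.** The only advice added above is $\mu$. Suppose that a polynomial-time function $g$ cannot be inverted on more than $1/8$ of its $b$-bit inputs by circuits of size $2^{\gamma b}$, for some $\gamma>0$ and all large $b$. Draw $w$ at random and set $\varphi(u)=[g(u)=g(w)]$. By the sampling argument of Lemma 3, such pairs form a hard list with high probability. Under this stronger assumption, uniform learners yield uniform predictors.

## 5 Control Rules

A control rule is used many times within one solution. This lets us dispense with both the list and Hypothesis E.

Let $\mathcal C=\bigcup_n\mathcal C_n$ be a class of Boolean functions on $\{0,1\}^n$. Assume that it is *efficiently evaluable*: its members have descriptions of polynomial length, from which they can be evaluated in polynomial time. A PAC learner for $\mathcal C$ must work under all distributions, and may output any circuit.

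The *planted problem* for $\mathcal C$ has parameters $n$ and $b$, and an unknown $c\in\mathcal C_n$. For $x=(x_1,\dots,x_b)$ with each $x_j\in\{0,1\}^n$, write $c(x)=(c(x_1),\dots,c(x_b))$. There is an arbitrary distribution on pairs $(x,\psi)$, where $\psi$ is a 3-CNF formula on $b$ variables satisfied by $c(x)$.

An algorithm receives examples $(x,\psi,c(x))$, a fresh pair $(x,\psi)$, and one extra satisfiable formula $\psi_0$ on $b$ variables. It *succeeds* if it outputs an assignment that satisfies $\psi$ or $\psi_0$. The extra formula is needed only in Section 6.

**Lemma 9** *Suppose an algorithm $G$ runs in time polynomial in $n$ and $b$, and succeeds with probability at least $3/4$ on every planted problem for $\mathcal C$. Then $\mathcal C$ is PAC learnable with advice.*

**Proof:** It suffices to achieve expected accuracy $1/2+1/n^{O(1)}$ under every distribution. Repetition and validation then give a weak learner, and weak learnability implies PAC learnability by boosting [Schapire, 1990].

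Let descriptions have $\ell$ bits, and take $10(\ell+5)$ examples. Except with probability $2^\ell e^{-(\ell+5)}\le e^{-5}$, every description consistent with them has error at most $1/10$. By the Cook–Levin reduction, finding such a description amounts to satisfying a 3-CNF formula on some number $b=n^{O(1)}$ of variables. Fix this $b$.

Encode formulas by their incidence vectors on the $8b^3$ possible clauses. Choose $S=n^{O(1)}$ large enough for a circuit to evaluate formulas, and to simulate $G$ and add a fixed vector to its output. Apply Lemma 3 with $\eta=1/8$. The advice records which case holds for this $n$.

In case (a), the advice contains a polynomial-size circuit that satisfies every satisfiable formula on $b$ variables. Use it to find a consistent description. The expected error is below $1/4$.

In case (b), the advice contains a hard list $\mu$. Write $\varphi^z(u)=\varphi(u+z)$. For fixed $z$, passing from $\varphi$ to $\varphi^z$ only permutes the incidence vector. Draw $\psi_0$ from $\mu$. To make an example for $G$, take $b$ labeled examples, draw $(\varphi,w)$ from $\mu$, and set $\psi=\varphi^{c(x)+w}$.

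Let $p_i$ be the success probability of $G$ when the test formula is $\varphi^{v+w}$, where $v_j=c(x_j)$ for $j\le i$ and the other bits are uniform. Then $p_b\ge3/4$.

For $i=0$, the shift $z=v+w$ is uniform and independent of $\varphi$ and of the other inputs to $G$. Fix $z$ and those inputs. If $G$ satisfies $\varphi^z$, then adding $z$ to its output satisfies $\varphi$, so this has probability at most $1/8$. Fixing everything except $\psi_0$ gives the same bound for $\psi_0$. Thus $p_0\le1/4$.

We now apply the next-bit argument of [Yao, 1982]. To predict $c(x^*)$, choose $i$ uniformly and put $x_i=x^*$. Fill the other positions with fresh examples. Use the true labels for $v_1,\dots,v_{i-1}$ and random bits for the rest. Run $G$. Predict $v_i$ if it succeeds, and $1-v_i$ otherwise.

For fixed $i$, $G$ succeeds with probability $p_i$ when $v_i$ is correct, and $2p_{i-1}-p_i$ when it is wrong. The prediction is therefore correct with probability $1/2+p_i-p_{i-1}$. Averaging over $i$ gives at least $1/2+1/(2b)$. •

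The *control rule task* for $\mathcal C$ allows all domains with two operators $o_0,o_1$, and all distributions. Its teacher has a rule $c\in\mathcal C_n$, with $n$ known to the learner. Until the goal is reached, the teacher applies $o_{c(x)}$, where $x$ is the first $n$ bits of the current state.

**Theorem 10** *Let $\mathcal C$ be efficiently evaluable. Its control rule task is learnable with advice if and only if $\mathcal C$ is PAC learnable with advice.*

**Proof:** Sufficiency is the known imitation argument [Tadepalli and Natarajan, 1996, Khardon, 1999]. Let $N$ be the instance size. Execute each nonempty solution and choose one of its steps uniformly. This gives independent labeled examples of $c$. A rule with error $e$ on their distribution departs from the teacher on a fresh problem with probability at most $Ne$. Learn with error $\epsilon/(2N)$, and run the rule for at most $N$ steps.

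If nonempty solutions have probability at most $\epsilon$, any rule suffices. Otherwise polynomially many draws supply enough examples, except with probability $\epsilon/2$.

For necessity, use states $(x_1,\dots,x_b,\psi,u)$, with $u$ initially empty. The operator $o_a$ appends $a$ to $u$ and rotates the blocks $x_j$ one place to the left. Moves after the $b$th lead to a dead state. The goal is $|u|=b$ and $\psi(u)=1$.

The rule $c$ produces the solution $c(x)$, and every solution satisfies $\psi$. A learner with error $1/4$ therefore solves the planted problem. Apply Lemma 9. •

For example, DNF control rules can be learned in all domains exactly when DNF formulas can be PAC learned, with advice on both sides. The same holds for decision trees.

## 6 Macro Tables

We recall the setting of [Korf, 1985, Tadepalli, 1991]. States are vectors of features, each with polynomially many values, and there is one goal state. A domain is *serially decomposable* if an operator's effect on feature $i$ depends only on features $1,\dots,i$. It is *totally decomposable* if the effect depends only on feature $i$.

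A macro $M_{j,i}$ applies to solvable states in which the first $i-1$ features are at their goals and feature $i$ has value $j$. It must bring the first $i$ features to their goals. The teacher applies the appropriate macro for each feature in turn. The *macro table task* consists of all instances with such a teacher in a serially decomposable domain. The feature order is given to the learner.

A macro is *redundant* if a proper prefix already does its job. The definition in [Tadepalli, 1991] allows this, but Serial Parsing cuts a solution as soon as each subgoal holds. The following example shows the consequence.

Take three features, with goal $(0,0,0)$. The operator $o$ zeroes the first, and $o'$ zeroes the second. For $j=1,2$, the operator $r_j$ changes the third from $j$ to 0 and otherwise does nothing. The teacher's nonempty macros are

$$M_{j,1}=o\,r_j,\qquad M_{1,2}=o',\qquad M_{j,3}=r_j .$$

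Let the problems $(1,1,1)$ and $(2,1,2)$ be equally likely. From the solution $o\,r_j\,o'$, Serial Parsing stores $M_{j,1}=o$ and $M_{1,2}=r_j\,o'$. It never fills $M_{1,3}$ or $M_{2,3}$. Whichever version of $M_{1,2}$ it holds, it fails on the other problem. Its error never falls below $1/2$.

Serial Parsing is proved correct for nonredundant tables in [Tadepalli and Natarajan, 1996]. We now determine what it would take to learn all tables.

A *layered automaton* of length $n$ and width $W\ge2$ starts in state 0 and reads $n$ bits in order. At step $i$ it applies a transition $\delta_i:\mathbb Z_W\times\{0,1\}\to\mathbb Z_W$. The last transition takes values in $\{0,1\}$ and gives the output. Up to padding, those with $W=n$ are the polynomial-size acyclic automata on inputs of fixed length.

**Theorem 11** *For algorithms with advice, the following are equivalent.*

*(a) The macro table task, with redundant macros allowed, is learnable.*

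*(b) It is learnable for totally decomposable domains, given by explicit transition tables, in which one macro of polynomial length solves every state.*

*(c) Layered automata of length and width $n$ are PAC learnable.*

**Proof:** Clearly (a) implies (b).

*(c) implies (a).* Let $N$ be the instance size. Executing a solution reveals its intermediate states. Encode a history $s_0,\dots,s_t$ by listing each state's features in order, and pad it to a fixed length with marked blanks.

An automaton of polynomial width can compute the teacher's next move from this string. It remembers the current cell of the table and the position within that macro. Each new state advances the position by one. At the start, and whenever a macro is finished, it scans the remaining features of the current state until it finds one whose macro is nonempty. If there is none, the next move is "stop." One pass suffices, because features are listed in the teacher's order. Only positions up to $N$ are needed.

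Thus each bit of the next move's name is computed by a layered automaton of polynomial size. Learn these bits from one uniformly chosen history per example, each with error $\epsilon/N^{O(1)}$. By a union bound over bits and time steps, running the learned predictors reproduces the teacher's entire solution with probability at least $1-\epsilon$.

*(b) implies (c).* We solve the planted problem for layered automata of width $W$, and then apply Lemma 9 with $W=n$. Given $\psi_0$, build a domain with the features in Table 2, in the order shown.

| Feature | Values | Goal | Initial value for $(x,\psi)$ |
|---|---|---|---|
| step $(j,i)$, for $j\le b$ and $i\le n$, in lexicographic order | $(a,e)\in\mathbb Z_W\times\{0,1\}$, or *done* | *done* | $(0,\ i\text{th bit of }x_j)$ |
| variable $j$, for $j\le b$ | *free*, *used*, *spoiled* | *used* | *free* |
| each possible clause | *pending*, *ok* | *ok* | *pending* iff the clause is in $\psi$ |

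Table 2: Features of the domain.

The operators are as follows. They leave all other values unchanged.

- $\mathrm{tick}_{j,i}$ changes step feature $(j,i)$ from $(a,e)$ to $(a+1,e)$.
- $\mathrm{clear}_{j,i}$ sets that feature to *done*.
- $\mathrm{set}_{j,v}$, for $v\in\{0,1\}$, changes variable $j$ from *free* to *used*, or from *used* to *spoiled*. It also sets to *ok* every clause containing the literal made true by giving variable $j$ the value $v$.
- $\mathrm{reset}$ makes all variables *free*, the clauses of $\psi_0$ *pending*, and all other clauses *ok*.

The domain is totally decomposable, and its tables can be built from $\psi_0$. Let $w$ satisfy $\psi_0$, and put

$$\rho=\mathrm{reset}\ \mathrm{set}_{1,w_1}\cdots\mathrm{set}_{b,w_b}.$$

This macro brings all variable and clause features to their goals, and leaves the step features alone. Clearing all step features and then applying $\rho$ solves every state.

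For an automaton $c$ with transitions $\delta_i$, define a macro table as follows. Goal values receive the empty macro. Other values of variable and clause features receive $\rho$. The value $(a,e)$ of step feature $(j,i)$, with $0\le a<W$, receives

$$\mathrm{tick}_{j,i}^{\,W-a}\ \mathrm{clear}_{j,i}\ \mathrm{tick}_{j,i+1}^{\,\delta_i(a,e)}\qquad\text{if } i<n,$$

$$\mathrm{tick}_{j,n}^{\,W-a}\ \mathrm{clear}_{j,n}\ \mathrm{set}_{j,\delta_n(a,e)}\qquad\text{if } i=n.$$

Each macro achieves its subgoal and preserves the earlier ones, so this is a complete macro table.

Run this teacher on a planted pair $(x,\psi)$. By induction on $i$, when it reaches feature $(j,i)$, the counter $a$ equals the state of $c$ after $i-1$ bits of $x_j$. The preceding macro supplied $a$ ticks of this feature, and the present one supplies $W-a$. So the moves for block $j$ are

$$\mathrm{tick}_{j,1}^{\,W}\ \mathrm{clear}_{j,1}\ \cdots\ \mathrm{tick}_{j,n}^{\,W}\ \mathrm{clear}_{j,n}\ \mathrm{set}_{j,c(x_j)} .$$

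Since $c(x)$ satisfies $\psi$, the goal holds after the last block, and all remaining macros are empty. The teacher's solution can therefore be written down from $c(x)$ alone, without knowing the transitions or $w$. This converts examples of the planted problem into examples for the learner.

Finally, take any solution of $(x,\psi)$. Consider the part after its last reset, or the whole solution if there is no reset. This part sets each variable exactly once, because every variable ends as *used*. All clauses end as *ok*. So the assignment satisfies $\psi_0$ if there was a reset, and $\psi$ otherwise. A learner with error $1/4$ thus solves the planted problem. •

The automaton's state is carried entirely by the positions of the boundaries between macros, which the solution string does not show.

**Corollary 12** *Unless polynomial-size circuits invert RSA, the task in Theorem 11(b) has no learner, even when every feature has at most eleven values.*

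**Proof:** With $W=5$, the construction uses at most eleven values per feature. A learner would therefore give a PAC learner, with advice, for layered automata of width 5.

Every polynomial-size Boolean formula has a width-5 branching program of polynomial length [Barrington, 1989]. Such a program becomes a layered automaton when its input is repeated polynomially many times, as in [Pitt and Warmuth, 1990]. So Boolean formulas would be learnable with advice. A learner for formulas can be used as a subroutine to invert RSA [Kearns and Valiant, 1994]. Including the advice gives polynomial-size circuits. •

## 7 Discussion and Related Work

The closest positive results are those of [Tadepalli, 1991, Tadepalli and Natarajan, 1996, Khardon, 1999], which give sufficient conditions. We know of no earlier general converse for learners that see the theory's code and may return any solution. The framework of [Tadepalli and Natarajan, 1996] requires the solver to agree with the teacher. Our proofs show that, with advice, this requirement costs nothing for the tasks in Theorems 10 and 11.

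The closest negative result in spirit is [Angluin and Kharitonov, 1995]. It uses signatures to show that membership queries do not help in learning classes such as DNF. We remove a different resource, and use at most a worst-case assumption.

Several ingredients are standard. Lemma 3 follows the hard-distribution arguments of [Lipton and Young, 1994, Impagliazzo, 1995]. The decoder combines Goldreich–Levin with Yao's hybrid argument. Locks play the role of obfuscated point functions [Canetti, 1997, Wee, 2005]. Choosing their strength after the adversary's running time resembles the use of extremely lossy functions [Zhandry, 2016]. Those constructions rely on strong cryptographic assumptions. Worst-case hardness suffices here because a learner must handle problem distributions that are samplable only with advice.

The statistical theory of list learning is developed in [Charikar and Pabbaraju, 2023]. Recent work studies the sample complexity of learning from demonstrations when many answers are correct and the reward is unknown [Joshi *et al.*, 2025, Chakraborty and Ma, 2026]. In our setting the correctness test is fully known, so the obstacle is computational.

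A verifier can also greatly reduce the number of demonstrations, by selecting which unsolved problems to send to the teacher [Rajaraman *et al.*, 2026]. This does not conflict with Corollary 7, whose protocol charges for every problem drawn.

## 8 Conclusions

Under Hypothesis E, and for algorithms with advice, a bias survives all side constraints that its teacher meets exactly when it supports polynomial list prediction. One method then suffices for all such biases: predict a short list of solutions and test them. This extends the observation that Macro Caching needs no precondition analysis. For control rules and unrestricted macro tables, learning to solve problems is equivalent, with advice, to an ordinary PAC learning problem.

Two questions remain. One is whether the advice can be removed without a cryptographic assumption. The other is which natural restrictions on theories rule out locks, since stronger general guarantees for explanation require such a restriction. By Corollary 12, total decomposability and the absence of dead ends are not enough if RSA is secure against circuits.
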